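\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\par\rightline{$\blacksquare$}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}

\title{\bf The sharp exponent in marginal bounds for canonical processes on product index spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study how far the expected supremum of a Bernoulli process $\sum_{i}u_it_i\varepsilon_i$ over a product $U\times T$ of bounded subsets of $\R^N$ can exceed the expected suprema of its marginal processes. We construct a class of sets for which the ratio is at least $cN^{1/6}$, even when all the marginal suprema are replaced by entropy integrals. We then show that the exponent is optimal: the ratio never exceeds $CN^{1/6}\sqrt{\log N}$. Both results hold for Gaussian variables as well. The upper bound extends to matrices, and to tensors of a fixed order, with independent Gaussian or Bernoulli entries and any variance profile. Finally, an example with dependent entries has ratio at least $cN^{1/4}$.
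\end{abstract}

\section{Introduction}

Throughout, $N\geqslant 2$ is an integer, $[N]=\{1,\ldots,N\}$, scalars are real, and sets of vectors are nonempty and bounded. The letters $c,C$ stand for positive absolute constants, not necessarily the same at each occurrence. Let $(\varepsilon_i)$ be independent random signs and $(g_i)$ independent standard Gaussian variables. For a set $S\subset\R^I$, $I$ finite, put
$$
b(S)=\E\sup_{s\in S}\Big|\sum_{i\in I}s_i\varepsilon_i\Big|,\qquad
g(S)=\E\sup_{s\in S}\Big|\sum_{i\in I}s_ig_i\Big|
$$
and
$$
\cE(S)=\sup_{s\in S}\|s\|_2+\int_0^\infty\sqrt{\log\cN(S,\eta)}\,d\eta,
$$
where $\cN(S,\eta)$ is the least number of closed Euclidean balls of radius $\eta$ that cover $S$. By Jensen's inequality and Dudley's bound,
\begin{equation}\label{order}
b(S)\leqslant\sqrt{\pi/2}\,g(S)\leqslant C\cE(S).
\end{equation}
Vectors are multiplied coordinatewise, and for $U,T\subset\R^N$ we write $UT=\{ut:\;u\in U,t\in T\}$. Thus $b(UT)$ is the expected supremum of $|X|$ for the process
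$$
X(u,t)=\sum_{i=1}^Nu_it_i\varepsilon_i,\qquad u\in U,\;t\in T.
$$
Its marginal processes are obtained by fixing one of the two indices. We measure their size by
$$
M_\phi(U,T)=\max\Big\{\sup_{t\in T}\phi(Ut),\;\sup_{u\in U}\phi(uT)\Big\},\qquad \phi\in\{b,g,\cE\}.
$$
Clearly $b(UT)\geqslant M_b(U,T)$ and $g(UT)\geqslant M_g(U,T)$. Our question is how far these inequalities are from being reversible.
\smallskip

\noindent
The question comes from the paper \cite{Bed} of Bednorz. Extending an argument of Talagrand \cite[Section 3.3]{Tal1}, he proved a general bound for processes on $U\times T$, which in the Gaussian case gives
\begin{equation}\label{bed}
g(UT)\leqslant C\Big(\sup_{u\in U}\|u\|_\infty\, g(T)+\sup_{t\in T}\cE(Ut)\Big).
\end{equation}
He then transferred it to random signs by the Bernoulli Theorem \cite{B-L}; see Theorem 2.3, Corollary 3.1 and Theorem 4.1 in \cite{Bed}. These estimates contain the maximal inequality for VC classes and Fernique's theorem on vector-valued random Fourier series. The first term in (\ref{bed}) is not a marginal quantity. It arises from chaining on $T$ in the distance $\sup_{u\in U}\|u(s-t)\|_2$, so that one sequence of partitions has to serve all $u$ at once. The chain rules of Maurer \cite{Mau} and of Chu and Raginsky \cite{C-R} use a uniform Lipschitz constant in the same place.
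\smallskip

\noindent
Bednorz observed in \cite[Section 3]{Bed} that $g(UT)$ cannot be bounded by $CM_g(U,T)$. His example is a pair of ellipsoids. In dimension $N$, for $U=T=B_2$, the Euclidean unit ball, it gives a ratio of order $\sqrt{\log N}$. Examples of this kind can give no more, and for random signs they give nothing. Indeed, if $U$ is invariant under changes of signs of the coordinates, then
$$
b(UT)=\sup_{u\in U,\,t\in T}\|ut\|_1=M_b(U,T),
$$
and so $g(UT)\leqslant C\sqrt{\log N}\,M_g(U,T)$. One could therefore hope that the marginals always suffice up to logarithmic factors, at least if they are measured by entropy integrals. Our first result shows that the loss is a power of the dimension. Let $\sigma(U,T)=\sup_{u\in U,t\in T}\|ut\|_2$.

\begin{thm}\label{tw:1}
For every $N\geqslant2$ and $1\leqslant\lambda\leqslant\sqrt N$ there is a set $T\subset\{0,1\}^N$ such that $\sigma=\sigma(T,T)>0$,
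$$
M_{\cE}(T,T)\leqslant C\lambda\sigma\qquad\mbox{and}\qquad
b(TT)\geqslant b(T)\geqslant c\lambda^{2/3}N^{1/6}\sigma .
$$
In particular, for $\lambda=1$ we have $b(TT)\geqslant cN^{1/6}M_{\cE}(T,T)$.
\end{thm}
The construction is short. Most of our work goes into showing that, up to a logarithmic factor, no other pair of sets does worse.

\begin{thm}\label{tw:2}
For all bounded $U,T\subset\R^N$,
$$
\cE(UT)\leqslant CN^{1/6}\sqrt{\log N}\;M_b(U,T)^{2/3}\sigma(U,T)^{1/3}.
$$
In particular $\cE(UT)\leqslant CN^{1/6}\sqrt{\log N}\,M_b(U,T)$.
\end{thm}
In view of (\ref{order}), for each of the nine choices of $\phi,\psi\in\{b,g,\cE\}$ we obtain
\begin{equation}\label{main}
cN^{1/6}\leqslant\sup_{U,T\subset\R^N,\;UT\neq\{0\}}\frac{\phi(UT)}{M_\psi(U,T)}\leqslant CN^{1/6}\sqrt{\log N}.
\end{equation}
So the first term in (\ref{bed}) can be replaced by a marginal one, and (\ref{main}) gives the price. We do not determine the power of the logarithm. Remark \ref{rem:1} relates it to the gap between two classical bounds on the size of codes.
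\smallskip

\noindent
The process $X$ is the bilinear form of a diagonal random matrix, and our proof applies to any variance profile. Let $n\geqslant2$, let $(a_{\bi})_{\bi\in[N]^n}$ be a real array and let $T_1,\ldots,T_n\subset\R^N$. For $x=(x^1,\ldots,x^n)\in(\R^N)^n$ define
$$
w(x)=\big(a_{\bi}\,x^1_{i_1}\cdots x^n_{i_n}\big)_{\bi\in[N]^n},\qquad
W=w(T_1\times\cdots\times T_n).
$$
Let $W_j(x)$ be the set of vectors obtained from $w(x)$ when $x^j$ runs over $T_j$ and the other arguments stay fixed. Put
$$
M_b=\max_{j\leqslant n}\;\sup_{x\in T_1\times\cdots\times T_n}b(W_j(x)),\qquad \sigma=\sup_{s\in W}\|s\|_2 .
$$

\begin{thm}\label{tw:3}
There is a constant $K$, depending on $n$ only, such that for every array $(a_{\bi})$ and all bounded $T_1,\ldots,T_n\subset\R^N$,
$$
\cE(W)\leqslant KN^{1/6}\sqrt{\log N}\;M_b^{2/3}\sigma^{1/3}\leqslant 2KN^{1/6}\sqrt{\log N}\;M_b .
$$
\end{thm}
Theorem \ref{tw:2} is the case where $n=2$ and $(a_{ij})$ is the identity matrix. Note that the exponent does not grow with the number of factors.
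\smallskip

\noindent
For $n=2$ and symmetric convex bodies $T_1,T_2$, the quantity $g(W)$ is the expected norm of the matrix $(a_{ij}g_{ij})$ between two normed spaces. If all $a_{ij}$ are equal, Chevet's inequality \cite{Che} says that the Gaussian marginals determine it up to an absolute constant. For a general profile, the results of Lata{\l}a, van Handel and Youssef \cite{LHY} on the spectral norm, and of Lata{\l}a and Strzelecka \cite{L-S} on $\ell^p\to\ell^q$ norms with fixed $1<p\leqslant2\leqslant q<\infty$, imply a loss of order at most $\sqrt{\log N}$. Theorems \ref{tw:1} and \ref{tw:3} give the exponent of the loss for arbitrary norms. The only earlier upper bound we know in this generality is the factor $C\sqrt N$ which follows from a net argument. The independence of the entries is needed for the exponent $1/6$, as the next example shows.

\begin{thm}\label{tw:4}
Let $N=m^2$ and let $\Gamma$ be the diagonal $N\times N$ matrix in which each of $g_1,\ldots,g_m$ occurs $m$ times. There are finite sets $U,T\subset\R^N$ such that $\E\sup_{u\in U,t\in T}|\langle u,\Gamma t\rangle|\geqslant cN^{1/2}$, while
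$$
\sup_{t\in T}\E\sup_{u\in U}|\langle u,\Gamma t\rangle|+\sup_{u\in U}\E\sup_{t\in T}|\langle u,\Gamma t\rangle|\leqslant CN^{1/4}.
$$
The same holds with random signs in place of $g_1,\ldots,g_m$.
\end{thm}

We end the introduction with the known facts that will be used. The contraction principle says that $b(\rho S)\leqslant b(\rho'S)$ whenever $|\rho_i|\leqslant|\rho_i'|$ for all $i$. Khintchine's inequality says that $\|s\|_2\leqslant\sqrt2\,\E|\sum_is_i\varepsilon_i|$. For $S\subset\R^N$ and $\eta>0$,
\begin{equation}\label{sud}
\eta\sqrt{\log\cN(S,\eta)}\leqslant Cg(S),\qquad g(S)\leqslant C\sqrt{\log N}\,b(S).
\end{equation}
For all of these see \cite[Chapters 3 and 4]{L-T}. We also need two forms of Talagrand's minoration for Bernoulli processes, see \cite{Tal2} and \cite[Chapter 5]{Tal1}. The second one is also immediate from the Bernoulli Theorem and Sudakov's inequality. By $B_1$ we denote the unit ball of the $\ell^1$ norm.

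\begin{thm}[Talagrand]\label{tw:5}
{\rm(i)} If distinct points of a finite set $S\subset[-1,1]^N$ are at Euclidean distance at least $\eta$, then $b(S)\geqslant c\min\{\eta\sqrt{\log|S|},\eta^2\}$.

\noindent
{\rm(ii)} If $S\subset\R^N$, $b(S)\leqslant M$ and $\eta>0$, then $S$ can be covered by at most $\exp(CM^2/\eta^2)$ translates of $\eta B_2+CMB_1$.
\end{thm}

\section{Lower bounds}

Both examples rest on one observation. The joint supremum may choose a matching pair $(u,t)$ among many such pairs, whereas a marginal process sees only one of them. It is therefore enough to make all the non-matching pairs small.
\smallskip

\begin{proof}[Proof of Theorem \ref{tw:1}]
For $T\subset\{0,1\}^N$ we have $T\subset TT$, so $b(TT)\geqslant b(T)$. Let $q=\lfloor(N/\lambda^2)^{1/3}\rfloor$. If $q<8$, then $\sqrt N\leqslant23\lambda$ and we take $T=\{0,1\}^N$. For this set $\sigma=\sqrt N$, $M_{\cE}(T,T)\leqslant2N$ and $b(T)\geqslant N/2$, which suffices because $\lambda^{2/3}N^{1/6}\leqslant\sqrt N$.

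Suppose that $q\geqslant8$, and put $r=\lfloor N/q^2\rfloor$ and $s=qr$. Then
\begin{equation}\label{par}
q\leqslant r\leqslant8\lambda^2q,\qquad r\geqslant\tfrac12\lambda^{4/3}N^{1/3},\qquad sq\leqslant N .
\end{equation}
We use Gilbert's greedy construction of a code \cite{Gil}. The number $Z$ of places in which a uniformly distributed word of $[q]^s$ agrees with a fixed word is binomial with mean $r$. Hence
$$
\Pb(Z>4r)\leqslant e^{-4r}\E e^{Z}\leqslant e^{(e-5)r}\leqslant e^{-2r}.
$$
Take a maximal family of words any two of which agree in at most $4r$ places. Every word of $[q]^s$ agrees with some member of the family in more than $4r$ places, so the family has at least $e^{2r}$ members. We keep exactly $2^r$ of them. The graph of a word is an $s$-element subset of $[s]\times[q]$, and we identify $[s]\times[q]$ with a subset of $[N]$. Let $T$ consist of the indicators of these graphs. Then $\sigma=\sqrt s$.

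Distinct $u,t\in T$ satisfy $\|u-t\|_2^2\geqslant2(s-4r)\geqslant s$. By Theorem \ref{tw:5}(i) and (\ref{par}),
$$
b(T)\geqslant c\min\{\sqrt{sr},s\}=c\sqrt r\,\sigma\geqslant c\lambda^{2/3}N^{1/6}\sigma .
$$
Now fix $t\in T$. The set $tT$ has at most $2^r$ points. One of them is $t$, and all the others lie in $2\sqrt rB_2$. Thus $\cN(tT,\eta)\leqslant 2^r$ for all $\eta$, $\cN(tT,\eta)\leqslant2$ for $\eta\geqslant2\sqrt r$, and $\cN(tT,\eta)=1$ for $\eta\geqslant\sqrt s$. Since $s\leqslant r^2$, it follows that
$$
\cE(tT)\leqslant\sqrt s+2r+\sqrt s\leqslant4r=4\sqrt{r/q}\,\sigma\leqslant12\lambda\sigma .
$$
\end{proof}
Here non-matching pairs are small because their supports are almost disjoint. If the same random variable multiplies many coordinates, we can use cancellation instead, and this is more efficient.
\smallskip

\begin{proof}[Proof of Theorem \ref{tw:4}]
Index the coordinates by $(l,j)\in[m]^2$, so that $\langle u,\Gamma t\rangle=\sum_l\xi_l\sum_ju_{lj}t_{lj}$, where $\xi_l=g_l$ or $\xi_l=\varepsilon_l$. For $\alpha\in\{-1,1\}^m$ choose independent uniformly distributed $u^\alpha\in\{-1,1\}^{N}$, and put
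$$
\theta^{\alpha\beta}_l=\frac1m\sum_{j=1}^mu^\alpha_{lj}u^\beta_{lj},\qquad l\in[m].
$$
If $\alpha\neq\beta$, the variables $\sqrt m\,\theta_l^{\alpha\beta}$ are independent normalized sums of signs. So $\E\exp(m(\theta_l^{\alpha\beta})^2/4)\leqslant\E\exp(g_1^2/4)=\sqrt2$, and
$$
\Pb(\|\theta^{\alpha\beta}\|_2>3)\leqslant2^{m/2}e^{-9m/4}<4^{-m}.
$$
We may therefore fix the vectors $u^\alpha$ so that $\|\theta^{\alpha\beta}\|_2\leqslant3$ whenever $\alpha\neq\beta$. Let $t^\alpha_{lj}=\alpha_lu^\alpha_{lj}/m$, and let $U$ and $T$ consist of all the $u^\alpha$ and all the $t^\alpha$ respectively. Then
$$
\langle u^\beta,\Gamma t^\alpha\rangle=\sum_{l=1}^m\alpha_l\theta^{\alpha\beta}_l\xi_l,\qquad\theta_l^{\alpha\alpha}=1 .
$$
Taking $\alpha=\beta$ equal to the vector of signs of the $\xi_l$, we see that the joint supremum is at least $\sum_l|\xi_l|$, whose mean is at least $cm$. On the other hand, each marginal process has at most $2^m$ coefficient vectors. One of them has norm $\sqrt m$ and the others have norm at most $3$. Its expected supremum is thus at most $\sqrt m+3\sqrt{2\log 2^{m+1}}\leqslant C\sqrt m$.
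\end{proof}

\section{Domination}

The upper bound is based on a statement about a single set $T\subset\R^N$. Suppose that a point $x\in T$ comes with a weight $\rho$, which may depend on $x$, such that $b(\rho T)$ is small. We show that in any family of such pairs, many are dominated by one and the same point of $T$ on a fixed part of their weighted mass.
\smallskip

\noindent
To find this point we reveal a random sample of the coordinates of $x$, and then draw a new point from the conditional law of $x$ given the sample. Random sampling as a way to bound entropy goes back to Dudley \cite{Dud} and Maurey \cite{Pis}. Resampling from the conditional law is used in a similar spirit in the proof of the spread lemma in \cite{MNSZ}. The property we need is that the old and the new point together say little about where the sample lies.
\smallskip

\noindent
Let $\Omega$ and $\Xi$ be nonempty finite sets, let $\mu_\omega>0$ for $\omega\in\Omega$, and let $S_\alpha\subset\Omega$ for $\alpha\in\Xi$. We define a random triple $(\alpha,\Pi,\beta)$ as follows. The index $\alpha$ is uniform on $\Xi$. Given $\alpha$, the variables $\Pi_\omega$, $\omega\in\Omega$, are independent and Poisson with means $\mu_\omega1_{\omega\in S_\alpha}$. Finally, $\beta$ is a conditionally independent copy of $\alpha$ given $\Pi$. Then $(\beta,\Pi,\alpha)$ has the same law as $(\alpha,\Pi,\beta)$, and $\Pi$ vanishes outside $S_\alpha\cap S_\beta$. We write $\Pi(A)=\sum_{\omega\in A}\Pi_\omega$, and similarly for other functions on $\Omega$.

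\begin{lem}\label{lem:1}
For every $\omega\in\Omega$ and every event $E$ determined by $(\alpha,\beta)$,
$$
\E\,\Pi_\omega1_E\leqslant\mu_\omega\Pb(E)^{1/2}.
$$
\end{lem}
\begin{proof}
Let $P(\alpha,\pi)$ be the probability function of $(\alpha,\Pi)$ and $P(\pi)$ that of $\Pi$. The triple has probability function $P(\alpha,\pi)P(\beta,\pi)/P(\pi)$. Put $\chi(\alpha)=1_{\omega\in S_\alpha}$ and $p(\pi)=\E(\chi(\alpha)\,|\,\Pi=\pi)$. Let $\pi^+$ be obtained from $\pi$ by increasing $\pi_\omega$ by one. From the form of the Poisson law,
$$
(\pi_\omega+1)P(\alpha,\pi^+)=\mu_\omega\chi(\alpha)P(\alpha,\pi),
$$
and summing over $\alpha$ gives $(\pi_\omega+1)P(\pi^+)=\mu_\omega p(\pi)P(\pi)$. Consequently, if $P(\pi^+)>0$, then
$$
(\pi_\omega+1)\frac{P(\alpha,\pi^+)P(\beta,\pi^+)}{P(\pi^+)}
=\mu_\omega\frac{\chi(\alpha)\chi(\beta)}{p(\pi)}\cdot\frac{P(\alpha,\pi)P(\beta,\pi)}{P(\pi)} .
$$
We sum over such $\pi$ and over the pairs $(\alpha,\beta)$ in $E$. With the convention $0/0=0$ this gives
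$$
\E\,\Pi_\omega1_E=\mu_\omega\E\,Y1_E,\qquad\mbox{where}\quad Y=\frac{\chi(\alpha)\chi(\beta)}{p(\Pi)} .
$$
By conditional independence $\E(\chi(\alpha)\chi(\beta)\,|\,\Pi)=p(\Pi)^2$. Hence $\E Y^2\leqslant1$, and the lemma follows from the Cauchy--Schwarz inequality.
\end{proof}
We can now prove the main step.

\begin{thm}\label{tw:6}
Let $T\subset\R^N$ and $0<\delta\leqslant M$. Let $(x^\alpha,\rho^\alpha)$, $\alpha\in\Xi$, be a finite nonempty family such that $x^\alpha\in T$, $\rho^\alpha\in[0,\infty)^N$,
\begin{equation}\label{hyp}
b(\rho^\alpha T)\leqslant M\qquad\mbox{and}\qquad\|\rho^\alpha x^\alpha\|_2\leqslant\delta .
\end{equation}
Then there is $y\in T$ such that the inequality
\begin{equation}\label{dom}
\sum_{i=1}^N(\rho^\alpha_ix^\alpha_i)^21_{|x_i^\alpha|>2|y_i|}\leqslant\frac{127}{128}\,\delta^2
\end{equation}
holds for at least $|\Xi|\exp\big(-C(M/\delta)^{4/3}N^{1/3}\log N\big)$ indices $\alpha$.
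\end{thm}
\begin{proof}
Rescaling the weights, we may assume that $\delta=1\leqslant M$. Put $h_i^\alpha=\rho_i^\alpha|x_i^\alpha|$. If $\|h^\alpha\|_2^2\leqslant1/2$ for at least half of the indices, then any $y$ will do. Otherwise we discard these indices, which costs a factor of at most $2$. So we may assume that $1/2\leqslant\|h^\alpha\|_2^2\leqslant1$ for all $\alpha$.

Let $\kappa\in(0,1)$ be an absolute constant to be chosen below. Until then the constants $C$ do not depend on $\kappa$. Put
$$
\tau=\kappa(NM)^{-1/3},\qquad k=\kappa^{-2}M^{4/3}N^{1/3},
$$
so that
\begin{equation}\label{choice}
M/\tau=\kappa k,\qquad NM\tau^3=\kappa^3 .
\end{equation}
We label each coordinate by its order of magnitude. Let $l_0$ be the largest integer with $2^{l_0}\leqslant2\sqrt N$, let $\Omega=[N]\times\{0,1,\ldots,l_0\}$, and put
$$
\mu_{(i,l)}=k4^{-l},\qquad S_\alpha=\{(i,l)\in\Omega:\;2^{-l-1}<h_i^\alpha\leqslant2^{-l}\}.
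$$
Each $i$ occurs at most once in $S_\alpha$. Those which do not occur satisfy $h_i^\alpha\leqslant1/(2\sqrt N)$, so they contribute at most $1/4$ to $\|h^\alpha\|_2^2$. Therefore
\begin{equation}\label{mass}
k(h^\alpha_i)^2\leqslant\mu_{(i,l)}\leqslant4k(h_i^\alpha)^2\;\;\mbox{on }S_\alpha,\qquad k/4\leqslant\mu(S_\alpha)\leqslant4k .
\end{equation}
Let $(\alpha,\Pi,\beta)$ be the random triple defined above, and let $Z_\omega=\Pi_\omega-\mu_\omega$.
\smallskip

\noindent
We apply Theorem \ref{tw:5}(ii) to each of the sets $\rho^\alpha T$, with $\eta^2=M\tau$. This gives deterministic vectors $v^{\alpha\beta}$ such that
\begin{equation}\label{approx}
\rho^\alpha x^\beta-v^{\alpha\beta}\in\sqrt{M\tau}\,B_2+CMB_1 ,
\end{equation}
and such that for each fixed $\alpha$ there are at most $\exp(CM/\tau)=\exp(C\kappa k)$ distinct vectors $v^{\alpha\beta}$. Consider the following sets, all of which are determined by $(\alpha,\beta)$:
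\begin{align*}
A&=\{(i,l)\in S_\alpha:\;|x_i^\beta|\geqslant|x_i^\alpha|\},\\
A'&=\{(i,l)\in S_\alpha:\;|v_i^{\alpha\beta}|\geqslant\tfrac34h_i^\alpha\},\\
A''&=\{(i,l)\in S_\alpha:\;|x_i^\beta|\geqslant\tfrac12|x_i^\alpha|\},\\
D&=\{(i,l)\in S_\alpha:\;|\rho_i^\alpha x_i^\beta-v_i^{\alpha\beta}|>\tfrac14h_i^\alpha\}.
\end{align*}
Outside $D$ we have $1_A\leqslant1_{A'}\leqslant1_{A''}$, and hence $\Pi1_A\leqslant\mu1_{A''}+Z1_{A'}$. On $D$ we have $\Pi1_A=\mu1_A+Z1_A\leqslant\mu1_{A''}+Z1_{A'}+|Z|$. Summing over $\Omega$,
\begin{equation}\label{split}
\Pi(A)\leqslant\mu(A'')+Z(A')+\sum_{\omega\in D}|Z_\omega| .
\end{equation}
Our aim is to bound $\E\mu(A'')$ from below, and we estimate the other three terms in turn.
\smallskip

\noindent
First, every point of $S_\alpha\cap S_\beta$ belongs to $A$, or to the set defined in the same way with $\alpha$ and $\beta$ exchanged. By the symmetry of the triple and (\ref{mass}),
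\begin{equation}\label{one}
\E\,\Pi(A)\geqslant\tfrac12\E\,\Pi(\Omega)\geqslant k/8 .
\end{equation}

Next, we condition on $\alpha$. The set $A'$ then belongs to a fixed family of at most $\exp(C\kappa k)$ subsets of $S_\alpha$. For a fixed $B\subset S_\alpha$ and $0<\theta\leqslant1$,
$$
\log\E\big(e^{\theta Z(B)}\,\big|\,\alpha\big)=(e^\theta-1-\theta)\mu(B)\leqslant4k\theta^2 .
$$
We bound $e^{\theta Z(A')}$ by the sum over the family and use Jensen's inequality. With $\theta=\sqrt\kappa$ this gives
\begin{equation}\label{two}
\E Z(A')\leqslant\frac{C\kappa k+4k\theta^2}{\theta}\leqslant C\sqrt\kappa\,k .
\end{equation}

It remains to treat $D$. By (\ref{approx}), for every $\zeta>0$ the vector $\rho^\alpha x^\beta-v^{\alpha\beta}$ has at most $C(M/\zeta+M\tau/\zeta^2)$ coordinates of modulus larger than $\zeta$. If $(i,l)\in D$, then its $i$-th coordinate has modulus larger than $2^{-l}/8$. Hence the set $D_1=\{(i,l)\in D:\;2^{-l}>\tau\}$ always has at most $CM/\tau=C\kappa k$ elements, and
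\begin{equation}\label{three}
\E\sum_{\omega\in D_1}|Z_\omega|\leqslant(C\kappa k)^{1/2}\Big(\E\sum_{\omega\in S_\alpha}Z_\omega^2\Big)^{1/2}\leqslant C\sqrt\kappa\,k .
\end{equation}
Now fix $l$ with $2^{-l}\leqslant\tau$. The same count shows that $(i,l)\in D$ for at most $CM\tau4^l$ values of $i$. This number may be much larger than $k$, and it is here that we need Lemma \ref{lem:1}. Since $|Z_\omega|\leqslant\Pi_\omega+\mu_\omega$, the lemma and the Cauchy--Schwarz inequality give
\begin{align*}
\E\sum_{i=1}^N|Z_{(i,l)}|1_{(i,l)\in D}
&\leqslant2k4^{-l}\sum_{i=1}^N\Pb((i,l)\in D)^{1/2}\\
&\leqslant2k4^{-l}\big(CNM\tau4^l\big)^{1/2}\leqslant Ck2^{-l}\sqrt{NM\tau}.
\end{align*}
Summing over these $l$ and using (\ref{choice}), we obtain
\begin{equation}\label{four}
\E\sum_{\omega\in D\setminus D_1}|Z_\omega|\leqslant Ck\sqrt{NM\tau^3}=C\kappa^{3/2}k .
\end{equation}
By (\ref{split})--(\ref{four}) we can now fix $\kappa$ so small that $\E\mu(A'')\geqslant k/16$.
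\smallskip

\noindent
Call a pair $(\alpha,\beta)$ good if $\mu(A'')\geqslant k/32$. For a good pair, (\ref{mass}) shows that the coordinates in $A''$ contribute at least $1/128$ to $\|h^\alpha\|_2^2$, so (\ref{dom}) holds with $y=x^\beta$. As $\mu(A'')\leqslant4k$, the random pair is good with probability at least $1/128$. By Markov's inequality $\Pb(\Pi(\Omega)>1024k)\leqslant1/256$. The number of configurations $\pi$ with $\pi(\Omega)\leqslant1024k$ is at most $(|\Omega|+1)^{1024k}\leqslant\exp(Ck\log N)$. Thus for one of them, in the notation of Lemma \ref{lem:1},
\begin{align*}
\exp(-Ck\log N)&\leqslant\Pb\big((\alpha,\beta)\mbox{ is good},\;\Pi=\pi\big)\\
&=\sum_{\beta\in\Xi}\frac{P(\beta,\pi)}{P(\pi)}\sum_{\alpha:\,(\alpha,\beta)\;\mathrm{good}}P(\alpha,\pi)\\
&\leqslant\max_{\beta\in\Xi}\frac{|\{\alpha:\;(\alpha,\beta)\mbox{ is good}\}|}{|\Xi|}.
\end{align*}
It suffices to take $y=x^\beta$ for an index $\beta$ which attains the maximum.
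\end{proof}
By iteration the undominated part can be made as small as we wish. Below $|y|$ denotes the vector $(|y_i|)_{i\leqslant N}$.

\begin{cor}\label{cor:1}
Under the assumptions of Theorem \ref{tw:6}, let $0<\eta\leqslant\delta$. There are $y^1,\ldots,y^H\in T$, with $1\leqslant H\leqslant C(1+\log(\delta/\eta))$, such that for $z=2(|y^1|+\cdots+|y^H|)$ the inequality
$$
\sum_{i=1}^N(\rho^\alpha_ix^\alpha_i)^21_{|x_i^\alpha|>z_i}\leqslant\eta^2
$$
holds for at least $|\Xi|\exp\big(-C(M/\eta)^{4/3}N^{1/3}\log N\big)$ indices $\alpha$.
\end{cor}
\begin{proof}
Let $\theta=(127/128)^{1/2}$ and let $H$ be the least positive integer with $\theta^H\delta\leqslant\eta$. Theorem \ref{tw:6} gives a point $y^1$. We keep the indices which satisfy (\ref{dom}), and replace $\rho^\alpha_i$ by $\rho_i^\alpha1_{|x_i^\alpha|>2|y^1_i|}$. By the contraction principle the new family satisfies (\ref{hyp}) with $\theta\delta$ in place of $\delta$. We perform this step $H$ times. The indices which remain satisfy the required inequality. Their number is as stated, because $\theta^{H-1}\delta\geqslant\eta$ and so
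$$
\sum_{m=0}^{H-1}\Big(\frac{M}{\theta^m\delta}\Big)^{4/3}\leqslant C\Big(\frac M\eta\Big)^{4/3}.
$$
\end{proof}

\section{Upper bounds}

In this section we prove Theorem \ref{tw:3}, and with it Theorem \ref{tw:2}. The constants $K$ depend on $n$ only. We may assume that $\sigma>0$. Put $M=\sqrt2M_b$. By Khintchine's inequality $\sigma\leqslant M$, which already gives the second inequality of the theorem.
\smallskip

\noindent
For $x\in(\R^N)^n$ and $j\leqslant n$ define a weight $\rho^j(x)\in[0,\infty)^N$ by
$$
\rho^j_i(x)=\Big(\sum_{\bi:\,i_j=i}a_{\bi}^2\prod_{l\neq j}(x^l_{i_l})^2\Big)^{1/2}.
$$
It does not depend on $x^j$, and $\|\rho^j(x)x^j\|_2=\|w(x)\|_2$. As a function of any other argument $x^l$, the number $\rho^j_i(x)$ is a seminorm which is nondecreasing in the moduli of the coordinates. We claim that
\begin{equation}\label{marg}
b(\rho^j(x)T_j)\leqslant M\qquad\mbox{for all }x\in T_1\times\cdots\times T_n .
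\end{equation}
Indeed, $b(W_j(x))=\E\sup_{y\in T_j}|\sum_iy_iY_i|$, where the variables
$$
Y_i=\sum_{\bi:\,i_j=i}\varepsilon_{\bi}\,a_{\bi}\prod_{l\neq j}x^l_{i_l}
$$
are independent and symmetric, with $\E|Y_i|\geqslant\rho_i^j(x)/\sqrt2$. The sequence $(Y_i)$ has the law of $(\varepsilon_i'|Y_i|)$ for independent signs $\varepsilon'_i$. So (\ref{marg}) follows from Jensen's inequality and the contraction principle.

\begin{lem}\label{lem:2}
For $0<\eta\leqslant\sigma$,
$$
\log\cN(W,\eta)\leqslant K\log N\left[\Big(\frac M\eta\Big)^{4/3}N^{1/3}+\Big(\frac M\eta\Big)^2\Big(1+\log\frac\sigma\eta\Big)^{2n-2}\right].
$$
\end{lem}
\begin{proof}
It is enough to bound the cardinality of a finite nonempty set $\Xi\subset T_1\times\cdots\times T_n$ such that $\|w(x)-w(y)\|_2>\eta$ for distinct $x,y\in\Xi$. Put $\eta'=\eta/(4n)$. By (\ref{marg}), for each $j$ the pairs $(x^j,\rho^j(x))$, $x\in\Xi$, satisfy (\ref{hyp}) with $T=T_j$ and $\delta=\sigma$. We apply Corollary \ref{cor:1} with accuracy $\eta'$ for $j=1,\ldots,n$ in turn, each time to the points which remain. This gives a set $\Xi'\subset\Xi$ and vectors $z^1,\ldots,z^n$ such that
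\begin{equation}\label{prop}
\log\frac{|\Xi|}{|\Xi'|}\leqslant K(M/\eta)^{4/3}N^{1/3}\log N
\end{equation}
and
\begin{equation}\label{tail}
\sum_{i=1}^N\big(\rho^j_i(x)x^j_i\big)^21_{|x^j_i|>z^j_i}\leqslant(\eta')^2\qquad\mbox{for }x\in\Xi',\;j\leqslant n .
\end{equation}
Each $z^j$ is a sum of at most $H\leqslant K(1+\log(\sigma/\eta))$ vectors of the form $2|t|$, $t\in T_j$. Put $z=(z^1,\ldots,z^n)$.

For $x\in\Xi'$ let $\bar x^j_i$ be the point of $[-z^j_i,z^j_i]$ nearest to $x^j_i$. Then $|w(x)_{\bi}-w(\bar x)_{\bi}|\leqslant|w(x)_{\bi}|$, and the difference vanishes unless $|x^j_{i_j}|>z^j_{i_j}$ for some $j$. Hence by (\ref{tail})
$$
\|w(x)-w(\bar x)\|_2\leqslant\sqrt n\,\eta'\leqslant\eta/4 .
$$
Let $x,y\in\Xi'$ be distinct. We pass from $\bar x$ to $\bar y$ by changing one argument at a time. Since $|\bar x^l|,|\bar y^l|\leqslant z^l$ and $|\bar x^j-\bar y^j|\leqslant|x^j-y^j|$ coordinatewise, we get
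$$
\frac\eta2<\|w(\bar x)-w(\bar y)\|_2\leqslant\sum_{j=1}^n\|\rho^j(z)(x^j-y^j)\|_2 .
$$
Thus for some $j$ the points $\rho^j(z)x^j$ and $\rho^j(z)y^j$ are more than $2\eta'$ apart. Consequently
\begin{equation}\label{prod}
|\Xi'|\leqslant\prod_{j=1}^n\cN(\rho^j(z)T_j,\eta').
\end{equation}
By the seminorm property, $\rho^j(z)$ is coordinatewise at most $2^{n-1}$ times a sum of at most $H^{n-1}$ weights $\rho^j(t)$ with $t\in T_1\times\cdots\times T_n$. The contraction principle, the triangle inequality and (\ref{marg}) give $b(\rho^j(z)T_j)\leqslant(2H)^{n-1}M$. By (\ref{sud}),
$$
\log\cN(\rho^j(z)T_j,\eta')\leqslant KH^{2n-2}(M/\eta)^2\log N .
$$
Together with (\ref{prop}) and (\ref{prod}) this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tw:3}]
At small scales we use a volume estimate. Let $V_j$ be the closed absolutely convex hull of $T_j$. Since $w$ is multilinear, $\|w\|_2\leqslant\sigma$ on $V_1\times\cdots\times V_n$. For $\theta>0$ the set $V_j$ is covered by at most $(1+2/\theta)^N$ sets $y+\theta V_j$ with $y\in V_j$. Replacing the arguments of $w$ by these centres, one at a time, changes $w$ by at most $n\theta\sigma$. Hence
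\begin{equation}\label{vol}
\log\cN(W,\eta)\leqslant nN\log(1+2n\sigma/\eta),\qquad\eta>0 .
\end{equation}
Put $R=\sigma\sqrt N/M$ and $\eta_0=\min\{\sigma,M/\sqrt N\}$. Then $\sigma/\eta_0=\max\{1,R\}\leqslant\sqrt N$, so (\ref{vol}) gives
$$
\int_0^{\eta_0}\sqrt{\log\cN(W,\eta)}\,d\eta\leqslant K\eta_0\sqrt{N\log N}=KM\min\{R,1\}\sqrt{\log N}.
$$
If $\eta_0<\sigma$, then $R>1$, and by Lemma \ref{lem:2}
$$
\int_{\eta_0}^{\sigma}\sqrt{\log\cN(W,\eta)}\,d\eta\leqslant KM\big(R^{1/3}+(1+\log R)^n\big)\sqrt{\log N}.
$$
Both bounds are at most $KMR^{1/3}\sqrt{\log N}$. Moreover $\cN(W,\eta)=1$ for $\eta\geqslant\sigma$, and $\sigma\leqslant M^{2/3}\sigma^{1/3}\leqslant MR^{1/3}$. Therefore
$$
\cE(W)\leqslant KMR^{1/3}\sqrt{\log N}=KN^{1/6}\sqrt{\log N}\,M^{2/3}\sigma^{1/3},
$$
which completes the proof.
\end{proof}

\section{Applications}

Our first application concerns multipliers of vector-valued sums, which were the motivation in \cite{Bed}. Let $K_N$ be the least constant such that for every real Banach space $F$, all $v_1,\ldots,v_N\in F$ and every bounded $U\subset\R^N$,
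\begin{align*}
&\E\sup_{u\in U}\Big\|\sum_{i=1}^Nu_iv_i\varepsilon_i\Big\|\\
&\leqslant K_N\left(\sup_{u\in U}\E\Big\|\sum_{i=1}^Nu_iv_i\varepsilon_i\Big\|+\sup_{\|x^\ast\|\leqslant1}\E\sup_{u\in U}\Big|\sum_{i=1}^Nu_ix^\ast(v_i)\varepsilon_i\Big|\right).
\end{align*}
Both terms in the bracket are lower bounds for the left-hand side. When the $u_i$ are the values of characters of a compact Abelian group, the inequality holds with an absolute constant. This is the Bernoulli version of Fernique's theorem \cite[Theorem 1.3]{Bed}. For general multipliers we have the following.

\begin{cor}\label{cor:2}
We have $cN^{1/6}\leqslant K_N\leqslant CN^{1/6}\sqrt{\log N}$, and the same holds with Gaussian variables in place of signs. The lower bound remains valid if $U$ is required to consist of indicators of sets.
\end{cor}
\begin{proof}
For the upper bound apply (\ref{main}) to $U$ and the set $\{(x^\ast(v_i))_{i\leqslant N}:\;\|x^\ast\|\leqslant1\}$. For the lower bound take $T$ from Theorem \ref{tw:1} with $\lambda=1$, and let $U=T$, $F=\ell^\infty(T)$ and $v_i=(t_i)_{t\in T}$. The vectors $(x^\ast(v_i))_{i\leqslant N}$, $\|x^\ast\|\leqslant1$, form the absolutely convex hull of $T$, and $t\mapsto b(Ut)$ is a seminorm. So the left-hand side equals $b(TT)$, while the bracket is at most $2M_b(T,T)$. The Gaussian case is identical.
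\end{proof}
The second application is combinatorial. It compares a class of sets with its traces on its own members.

\begin{cor}\label{cor:3}
For every nonempty class $\mathcal{A}$ of subsets of $[N]$,
$$
\E\sup_{A\in\mathcal{A}}\Big|\sum_{i\in A}\varepsilon_i\Big|\leqslant CN^{1/6}\sqrt{\log N}\;\max_{B\in\mathcal{A}}\E\sup_{A\in\mathcal{A}}\Big|\sum_{i\in A\cap B}\varepsilon_i\Big| ,
$$
and the exponent $1/6$ cannot be lowered.
\end{cor}
\begin{proof}
Let $T=\{1_A:\;A\in\mathcal{A}\}$. Since $T\subset TT$, the inequality follows from Theorem \ref{tw:2} and (\ref{order}). The last assertion follows from Theorem \ref{tw:1}.
\end{proof}
We close with two questions that we leave open. The first is the power of the logarithm in (\ref{main}). For $q\geqslant8$ let $L(q)$ be the logarithm of the largest number of words in $[q]^{q^2}$ any two of which agree in at most $4q$ places. The greedy argument of Section 2 gives $L(q)\geqslant2q$. A word of such a code is determined by its first $4q+1$ letters, which gives the Singleton bound $L(q)\leqslant(4q+1)\log q$.

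\begin{rem}\label{rem:1}
For $N=q^3$, $q\geqslant8$, there is $T\subset\{0,1\}^N$ with $b(TT)\geqslant c\sqrt{L(q)}\,M_b(T,T)>0$. Hence replacing $\sqrt{\log N}$ by $o(\sqrt{\log N})$ in Theorem \ref{tw:2} would prove that $L(q)=o(q\log q)$, and removing it would prove that $L(q)\leqslant Cq$.
\end{rem}
\begin{proof}
Let $T$ consist of the indicators of the graphs of the words of a largest code. For distinct $u,t\in T$ we have $\|ut\|_1\leqslant4q$, while $\|tt\|_2=q$. So $M_b(T,T)\leqslant5q$. Distinct points of $T$ are at distance at least $q$, and $L(q)\leqslant Cq^2$. Theorem \ref{tw:5}(i) therefore gives $b(TT)\geqslant b(T)\geqslant cq\sqrt{L(q)}$.
\end{proof}
Thus the two sides of (\ref{main}) correspond to the two bounds on $L(q)$. We do not know the true order of $L(q)$.
\smallskip

\noindent
The second question concerns centred Gaussian $N\times N$ matrices with an arbitrary covariance. The volume estimate (\ref{vol}) holds for every bilinear map, so the ratio of the joint expected supremum to the largest marginal one is at most $C\sqrt N$. By Theorem \ref{tw:4} it can be as large as $cN^{1/4}$. We do not know the optimal exponent in this case.

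\end{document}
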